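\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Err}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Tm}{T_{\max}}

\title{The Exact Threshold for Benign Overfitting in Two-Layer Transformers:\\ Error Bounds and Training Dynamics Under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
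A two-layer softmax transformer can fit its training set and still generalize when $N\cdot\SNR^2$ is large, where $N$ is the sample size and $\SNR$ is the signal-to-noise ratio. Existing results locate the boundary only up to unspecified constant factors. We determine it exactly, for every label-flipping rate $\alpha<1/2$, when the query, key and value matrices of a wide attention head are trained jointly by gradient descent. The boundary is $N\cdot\SNR^2=C_\alpha$, where $C_\alpha$ is defined by an explicit differential equation, $C_0=2$, and $C_\alpha$ has order $\log^2\frac{e}{1-2\alpha}$. Above the boundary, the test error is $\alpha+o(1)$ over a doubly exponential time horizon. Below it, we prove matching upper and lower bounds along the trajectory. They show that overfitting may be benign for a long time, but that the error eventually reaches $1/2$, and they identify the training loss at which this happens. Near the boundary, the dimension needed for training loss $\epsilon$ drops from $N^6\epsilon^{-4}$ to $N^2$ times logarithmic factors, in which $\epsilon$ enters only through $\log\log(1/\epsilon)$.
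\end{abstract}

\section{Introduction}

An over-parameterized model can interpolate corrupted labels and still predict almost optimally. This is called benign overfitting \cite{bartlett}. For transformers, the standard test case is a self-attention layer followed by a linear layer, with inputs made of a signal token and Gaussian noise. Jiang et al.\ \cite{jiang} studied this model with clean labels. Zhang, Wu, Li and Liu \cite{source} added label flips. They stated an upper bound on the classification error when $N\cdot\SNR^2=\Omega(1)$, and a constant lower bound on the logistic test loss when $N\cdot\SNR^2=O(1)$.

Two questions remain. The first is whether the two regimes meet at a single critical line. The experiments in \cite{source} suggest such a line, with a position that depends on the flip rate. The second is whether the transformer actually misclassifies at low SNR. A constant logistic loss does not imply this, because a classifier can be correct with small margins. We answer both questions.

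\paragraph{Our contributions.}
\begin{itemize}
\item We prove that the transition occurs at an exact constant $C_\alpha$, for every $\alpha\in[0,1/2)$. The constant is strictly increasing in $\alpha$, and grows only like $\log^2\frac1{1-2\alpha}$ as $\alpha\to1/2$.
\item Above the critical line, training passes through \textbf{\emph{initialization, signal learning and convergence}}. The test error stays at $\alpha+o(1)$ while every flipped label is fitted.
\item Below the line, training passes through \textbf{\emph{initialization, noise learning and divergence}}. We bound the classification error from both sides at every step after the first stage, and show that it ends at $1/2+o(1)$.
\item Below the line, we also give a necessary and sufficient condition for overfitting to be benign at a prescribed training loss.
\end{itemize}

\section{Related Work}

\paragraph{Benign overfitting in linear and convolutional models.}
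Bartlett et al.\ \cite{bartlett} characterized the phenomenon for linear regression. Cao et al.\ \cite{cao} analyzed two-layer convolutional networks by expanding the weights along the signal and noise vectors. Kou et al.\ \cite{kou} treated ReLU networks with label flips, and found a transition in classification error at $N\|\mu\|^4\asymp\sigma_p^4d$. The same quantity governs our model only until its attention saturates.

\paragraph{Benign overfitting in transformers.}
The closest works are \cite{jiang,source}. Magen et al.\ \cite{magen} and Sakamoto and Sato \cite{sakamoto} studied label noise in attention models with a single query. Zhang et al.\ \cite{adv} extended the benign result of \cite{jiang} to adversarial training. Vashisht and Ramaswamy \cite{vashisht} showed that factorizing the attention weights rescales their learning rate. Using a two-variable population flow, they also showed that faster query--key learning sharpens attention. Our parameter $\kappa$ below is such a relative rate.

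\section{Problem Setup}

This section describes the data, the network and the training rule, following \cite{source}.

\paragraph{Notation.}
Limits are taken as $N\to\infty$, and all parameters except $\alpha$ may depend on $N$. Positive constants $c,C$ depend only on $\alpha$ and on the limit of $N\cdot\SNR^2$, and may change between occurrences. Terms $o(1)$ are uniform over samples and steps. We write $a\asymp b$ for $a=\Theta(b)$, and $x_-=\max(-x,0)$. Matrix norms are operator norms, and $\Phi$ is the standard normal distribution function. Finally,
\[
s(x)=\frac1{1+e^{-x}},\qquad \phi=s',\qquad \ell(x)=\log(1+e^{-x}),\qquad g(x)=-\ell'(x)=s(-x).
\]

\begin{definition}[Data generation model]\label{def:data}
Fix orthogonal vectors $\mu_+,\mu_-\in\R^d$ of common norm $\|\mu\|$. Draw a true label $\hat y$ uniformly from $\{\pm1\}$, and an independent $\xi\sim\mathcal N(0,\sigma_p^2I_d)$. The input is $\mathbf X=(x_1,x_2)^\top=(\mu_{\hat y},\xi)^\top$. Independently, the observed label is $y=-\hat y$ with probability $\alpha$, and $y=\hat y$ otherwise.
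\end{definition}

The signal token follows the true label, as in the error decomposition of \cite{source}. A token that follows the observed label corresponds to $\alpha=0$. The noise is not projected away from the signals.

\paragraph{Signal-to-noise ratio.}
We write $\rho=\SNR=\|\mu\|/(\sigma_p\sqrt d)$.

\paragraph{Two-layer transformer.}
Let $W_Q,W_K\in\R^{d\times m}$ and $W_V\in\R^{d\times m_v}$, and let $\upsilon\in\R^{m_v}$ be a unit vector. With $S$ the row-wise softmax of $\mathbf XW_QW_K^\top\mathbf X^\top$, the output is
\[
f(\mathbf X)=(S_{11}+S_{21})\,x_1^\top W_V\upsilon+(S_{12}+S_{22})\,x_2^\top W_V\upsilon .
\]

\paragraph{Training algorithm.}
Given $N$ independent samples, we run gradient descent with step size $\eta$ on
\[
L=\frac1N\sum_{i=1}^N\ell\big(y_if(\mathbf X_i)\big).
\]
As in the update rules of \cite{jiang,source}, the matrices $W_Q,W_K,W_V$ are trained and $\upsilon$ is not. The initial entries are independent, with law $\mathcal N(0,\sigma_k^2)$ in $W_Q,W_K$ and $\mathcal N(0,\sigma_v^2)$ in $W_V$. After $t$ steps, the training loss is $L_t$ and the test error is $\Err_t=\Pp(y\ne\operatorname{sign}f(\mathbf X))$, with $\operatorname{sign}0=1$.

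\section{Main Results}

We first state the conditions and define the critical constant. Put
\[
M=N(1+\rho)+\frac{\sqrt N}{\rho},\qquad \kappa=2m\sigma_k^2\sigma_p^2d,\qquad \tau_t=\frac{\eta\sigma_p^2d}{N}\,t .
\]
Here $\kappa$ is the speed of the attention scores relative to the values, and $\tau_t$ is rescaled time.

\begin{assumption}\label{ass}
For some $\Lambda\ge\log(d\kappa)$, the following hold.
\begin{enumerate}
\item The dimension satisfies $d\ge M^2\Lambda^6$.
\item The flip rate $\alpha\in[0,1/2)$ is fixed.
\item The head width and query--key initialization satisfy $\kappa\ge M^3\Lambda^6$ and $\sqrt m\ge\kappa(1+\rho)^2\Lambda$.
\item The value initialization satisfies $\sigma_v\le(\sigma_pd\sqrt\kappa)^{-1}$.
\item The learning rate satisfies $\eta\sigma_p^2d\le\kappa^{-1}(M\Lambda)^{-8}$.
\end{enumerate}
The horizon $\Tm$ is the last step with $\tau_t\le\exp(e^\Lambda)$.
\end{assumption}

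Condition 1 is over-parameterization. Condition 3 asks for a wide head whose initial attention is nearly uniform, and it imposes no ordering between $m$ and $d$. Conditions 4 and 5 make the initial values and the steps small. We have not optimized the exponents in conditions 3--5.

\begin{definition}[Critical constant]\label{def:crit}
For $\lambda\ge0$, let $(X,Y,x,y)(\theta)$ start from zero and solve
\begin{equation}\label{eq:ode}
\begin{gathered}
X'=\lambda B-\tfrac32+s(x),\qquad Y'=\lambda B+\tfrac12+s(y),\qquad x'=X\phi(x),\qquad y'=Y\phi(y),\\
B=(1-\alpha)\big(\tfrac12+s(x)\big)-\alpha\big(\tfrac32-s(y)\big).
\end{gathered}
\end{equation}
Set $\lambda_c=\sup\{\lambda\ge0: X(\theta)\le0\text{ for all }\theta\ge0\}$ and $C_\alpha=2\lambda_c$.
\end{definition}

Proposition~\ref{prop:crit} shows that $C_\alpha$ is strictly increasing and that, uniformly in $\alpha$,
\[
\frac4{2-3\alpha}\le C_\alpha\le\frac2{1-2\alpha},\qquad C_\alpha\asymp\log^2\frac e{1-2\alpha}.
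\]
In particular, $C_0=2$.

\begin{theorem}[\textbf{Benign overfitting above the critical line}]\label{thm:benign}
Suppose that Assumption~\ref{ass} holds and that $N\cdot\SNR^2$ has a limit in $(C_\alpha,\infty]$. With probability tending to one:
\begin{itemize}
\item \textup{(\textbf{Phase 1: Initialization})} There is $T_1\asymp\dfrac{N}{\eta\sqrt\kappa\,(\sigma_p^2d+N\|\mu\|^2)}$ such that $L_t=\log2+o(1)$ for $t\le T_1$.
\item \textup{(\textbf{Phase 2: Signal learning})} For every $t\in[T_1,\Tm]$,
\[
\Err_t\le\alpha+e^{-\Lambda}.
\]
\item \textup{(\textbf{Phase 3: Convergence})} Up to $\Tm$, the training loss is nonincreasing and
\[
L_t\le\frac{C\log(2+N\cdot\SNR^2)}{1+\tau_t}.
\]
\end{itemize}
\end{theorem}

The test error is therefore nearly optimal before the training loss has visibly moved. Every label is fitted once $L_t<(\log2)/N$, and the error bound continues to hold after that.

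\begin{theorem}[\textbf{Harmful overfitting below the critical line}]\label{thm:harmful}
Suppose that Assumption~\ref{ass} holds and that $N\cdot\SNR^2$ has a limit in $[0,C_\alpha)$. Define
\[
Z_t=\min\left\{\frac{\sqrt N\|\mu\|^2}{\sigma_p^2\sqrt d},\ \frac{\sqrt N\|\mu\|}{\sigma_p\sqrt\kappa\,\log(1+\tau_t)}\right\}.
\]
With probability tending to one:
\begin{itemize}
\item \textup{(\textbf{Phase 1: Initialization})} There is $T_1\asymp N/(\eta\sqrt\kappa\,\sigma_p^2d)$ such that $L_t=\log2+o(1)$ for $t\le T_1$.
\item \textup{(\textbf{Phase 2: Noise learning})} For every $t\in[T_1,\Tm]$, we have $L_t\le C/(1+\tau_t)$ and
\[
\Phi\big(-CZ_t-o(1)\big)-e^{-\Lambda}\ \le\ \frac{\Err_t-\alpha}{1-2\alpha}\ \le\ \Phi\big(-cZ_t+o(1)\big)+e^{-\Lambda}.
\]
\item \textup{(\textbf{Phase 3: Divergence})} We have $Z_{\Tm}\to0$, and hence $\Err_{\Tm}=\frac12+o(1)$.
\end{itemize}
\end{theorem}

The first term of $Z_t$ applies while the signal tokens still receive attention. Afterwards the learned signal stops growing, but the memorized noise does not. This gives the second term, which decides the outcome at any prescribed training loss.

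\begin{corollary}[\textbf{Test error at training loss $\epsilon$}]\label{cor}
Let Assumption~\ref{ass} hold, and let $\epsilon\le1/2$ satisfy $\log\log(1/\epsilon)\le\Lambda-1$. Stop training at the first step with $L_t\le\epsilon$. Above the critical line, the test error tends to $\alpha$ in probability. Below it, the test error tends to $\alpha$ if and only if
\[
\frac{N\|\mu\|^2}{\kappa\,\sigma_p^2\log^2(1/\epsilon)}\to\infty,
\]
and it tends to $1/2$ if and only if this ratio tends to zero.
\end{corollary}

For example, fix $N\cdot\SNR^2>0$, and take $\kappa=N^4$, $m=N^9$ and $\Lambda=\log^2N$. If $d=N^3$, the limiting error jumps from $1/2$ to $\alpha$ at $C_\alpha$, for every admissible $\epsilon$. If $d=N^{10}$, the transformer interpolates benignly below the line as well, until $\log(1/\epsilon)$ reaches order $N^3$.

\subsection{Comparison with Prior Works}

Compared with the two main theorems of \cite{source}, we replace two order conditions by one exact threshold, and we measure classification error on both sides of it. Their dimension condition is $d\ge N^4\max(\rho,\rho^{-1})^4\epsilon^{-4}$. Ours is $d\ge C(N^2(1+\rho^2)+N\rho^{-2})\Lambda^6$, where $\Lambda=\log(d\kappa)+\log\log(1/\epsilon)+1$ suffices.

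Our conditions 3--5 are stronger than the corresponding ones displayed in \cite{source}. That paper imports its attention estimates from \cite{jiang}, which also requires a wide head and a small step, with different polynomials. We also do not recover the final rate stated in \cite{source}. Its exponent is proportional to $\sigma_v^{-2}$, so the excess error would vanish as $\sigma_v\to0$. This is impossible once a flipped label is fitted: a neighborhood of that training input is then misclassified, and remains so under small changes of the initialization.

The results of \cite{jiang,adv} concern clean labels and noise orthogonal to the signal. Magen et al.\ \cite{magen} prove benign overfitting after two gradient steps, for small $\alpha$ and large $N\cdot\SNR^2$. Their lower bound is a clean error of $1/16$ for a maximum-margin rule, when $N\cdot\SNR^2$ is a sufficiently small constant. Our lower bound holds for gradient descent, reaches $1/2$, and applies right up to the benign regime. Sakamoto and Sato \cite{sakamoto} fix a pretrained value vector, and find that longer training improves generalization at low SNR. In our jointly trained model, longer training destroys it.

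\section{Proof Techniques}

We outline the three tools behind the theorems. The complete proofs are in Section~\ref{sec:crit} and the appendices.

From now on we divide all tokens by $\sigma_p\sqrt d$ and keep their names, so that $\|\mu_\pm\|=\rho$ and $\xi\sim\mathcal N(0,I/d)$. Put
\[
(Q,K,w)=\sigma_p\sqrt d\,(W_Q,W_K,W_V\upsilon),\qquad W=QK^\top,\qquad k=\eta\sigma_p^2d/N .
\]
Then $(Q,K,w)$ follows gradient descent with step size $Nk$, and $\tau_t=kt$. For an input of class $r\in\{\pm1\}$,
\[
f=a\ip w{\mu_r}+(2-a)\ip w\xi,\qquad a=s(p)+s(q),\qquad p=\mu_r^\top W(\mu_r-\xi),\qquad q=\xi^\top W(\mu_r-\xi).
\]
Let $\lambda_N=N\rho^2/2$ and $\lambda=\lim\lambda_N$. We omit time indices when possible, and write $\Delta$ for a one-step increment.

\subsection{Key Technique 1: One Ratio Controls the Test Error}

Let $u_r=r\ip w{\mu_r}$. Since flips are independent of the input,
\[
\Err_t=\alpha+(1-2\alpha)\,\Pp(\operatorname{sign}f\ne\hat y).
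\]

\begin{lemma}[Test error]\label{lem:test}
Let $w\neq0$ and $R_r=\sqrt d\,u_r/\|w\|$. On class $r$, the probability $\Pp(\operatorname{sign}f\ne r)$ lies between $\Phi(-7R_r)$ and $\Phi(-R_r/7)$, up to an additive error $\Pp(|q|>1)$.
\end{lemma}

\begin{proof}
If $|q|\le1$, then $a\in[0.26,1.74]$, so $a/(2-a)\in[1/7,7]$. Moreover $rf=au_r+(2-a)r\ip w\xi$, and $r\ip w\xi\sim\mathcal N(0,\|w\|^2/d)$.
\end{proof}

A fresh noise token is nearly orthogonal to the training tokens, so its query attends almost uniformly. We will show that $\Pp(|q|>1)$ stays negligible.

\subsection{Key Technique 2: Update Rules and an Attention Budget}

We expand the weights along the training tokens, in the manner of \cite{cao} and of the scalarized values of \cite{jiang}. For sample $i$, let $\mu_i=\mu_{\hat y_i}$, $\zeta_i=\mu_i-\xi_i$ and $e_i=y_i\hat y_i$. The sample is \emph{clean} if $e_i=1$, and \emph{flipped} otherwise. Let $I_r=\{i:\hat y_i=r\}$. We drop the class subscript when it is the class of the sample under discussion. Define
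\[
v_i=y_i\ip w{\xi_i},\qquad D_i=e_iu-v_i,\qquad z_i=y_if(\mathbf X_i)=2v_i+a_iD_i,\qquad \omega_i=kg(z_i).
\]
The updates are
\begin{equation}\label{eq:update}
\begin{gathered}
\Delta w=\sum_i\omega_iy_i\big(a_i\mu_i+(2-a_i)\xi_i\big),\qquad \Delta Q=GK,\qquad \Delta K=G^\top Q,\\
G=\sum_i\omega_iD_i\big(\phi(p_i)\mu_i+\phi(q_i)\xi_i\big)\zeta_i^\top .
\end{gathered}
\end{equation}

\begin{definition}[Coefficients]
Starting from zero, let
\begin{align*}
\Delta\bar u_r&=\rho^2\sum_{i\in I_r}e_i\omega_ia_i,&\Delta\nu_i&=\omega_i(2-a_i),\\
\Delta b_i&=\kappa\rho^2\omega_iD_i\phi(p_i),&\Delta\beta_i&=\kappa(1+\rho^2)\omega_iD_i\phi(q_i),
\end{align*}
and put $P_r=\rho^2\sum_{i\in I_r}b_i$.
\end{definition}

Lemma~\ref{lem:main} shows that $u\approx\bar u$, $v_i\approx\nu_i$, $p_i\approx b_i+P$ and $q_i\approx\beta_i$. So attention moves toward the signal token when $D_i>0$. If each $D_i$ essentially keeps one sign, a quadratic potential bounds the total movement of all $b_i,\beta_i$ by $O(N\Lambda)$. We call this the attention budget. It keeps the interactions between samples small up to $\Tm$, which is why $d$ need not grow polynomially with $1/\epsilon$.

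\subsection{Key Technique 3: Two Time Scales of Attention}

Near the critical line, $\rho$ is small, so the scores $q_i$ move long before the scores $p_i$. On the scale $\tau\asymp\kappa^{-1/2}$, the dynamics converge to \eqref{eq:ode}. There $(X,x)$ represents $(\sqrt\kappa D_i,q_i)$ for clean samples, and $-(Y,y)$ represents the same pair for flipped samples. This system is monotone in $\lambda$, which produces a single threshold.

The scores $p_i$ move on the scale $\tau\asymp(\rho\sqrt\kappa)^{-1}$, and the loss weights $\omega_i$ separate later still. Most of the proof shows that neither can reverse the outcome of the first scale.

\section{The Critical Line}\label{sec:crit}

We use the Kamke--M\"uller comparison principle \cite{walter}. It states that if a $C^1$ field $F$ on $\R^n$ has $\partial_jF_i\ge0$ for $i\ne j$, then $\underline x'\le F(\underline x)$, $x'=F(x)$ and $\underline x(0)\le x(0)$ imply $\underline x\le x$ in every coordinate. The field in \eqref{eq:ode} has this property.

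\begin{proposition}[Phase transition]\label{prop:crit}
The solution of \eqref{eq:ode} has the following properties.
\begin{enumerate}
\item[(a)] For all $\lambda\geq0$, we have $B\ge(1-2\alpha)/2$, $Y\ge\theta/2$ and $y\to\infty$.
\item[(b)] If $\lambda>\lambda_c$, then $X,x\to+\infty$. If $\lambda<\lambda_c$, then $X,x\to-\infty$.
\item[(c)] We have $(1-3\alpha/2)^{-1}\le\lambda_c\le(1-2\alpha)^{-1}$, and $\lambda_c$ is strictly increasing in $\alpha$.
\item[(d)] We have $\lambda_c\asymp\log^2\frac e{1-2\alpha}$, with absolute constants.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar\alpha=1-2\alpha$ and $\psi(x)=2x+2\sinh x$, so that $\psi'=1/\phi$. Then $\psi(x)'=X$ and $\psi(y)'=Y$. Put $\Sigma=\psi(x)+\psi(y)$ and $E=s(x)-s(-y)$. Both have the sign of $x+y$, and
\begin{equation}\label{eq:Sigma}
B=\bar\alpha\big(\tfrac12+s(x)\big)+\alpha E,\qquad \Sigma''=2\lambda B+E,\qquad \Sigma(0)=\Sigma'(0)=0 .
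\end{equation}

(a) If $\lambda>0$, then $\Sigma''>0$ whenever $\Sigma\ge0$, so $\Sigma\ge0$ throughout. The case $\lambda=0$ follows by continuity. Hence $B\ge\bar\alpha/2$ and $Y'\ge1/2$.

(b) Let $\lambda>\lambda_c$. Then $X$ is positive somewhere, so $X>0$ and $X'>0$ at some point. From there on, $x$ and $y$ increase while $X>0$, and $X'$ is nondecreasing in both. Thus $X,x\to\infty$.

Let $\lambda<\lambda_c$, and choose $\lambda'>\lambda$ with $X_{\lambda'}\le0$. Since $B\ge0$, the solution for $\lambda$ is a subsolution for $\lambda'$. Comparison gives $X_\lambda'\le X_{\lambda'}'-(\lambda'-\lambda)\bar\alpha/2$. Thus $X_\lambda,x_\lambda\to-\infty$.

(c) The upper bound follows from (b) and $X'(0)=\lambda\bar\alpha-1$. While $x\le0$, we have $X'\le\lambda(1-3\alpha/2)-1$, which gives the lower bound.

For $\alpha<\alpha'$, we have $B_{\alpha'}\le B_\alpha-(\alpha'-\alpha)$ and $B_\alpha\le3/2$ pointwise. So $\lambda'B_{\alpha'}\le\lambda B_\alpha$ whenever $\lambda<\lambda_c(\alpha)<\lambda'$ are close enough. Comparison gives $\lambda_c(\alpha')\ge\lambda'$.

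(d) By (c), we may assume that $\bar\alpha$ is small. Suppose first that $X\le0$ throughout. Since $(Y-X)'\le3$ and $X'\ge-3/2$, we have $\Sigma(1)\le3/2$, and $|x|,|y|\le1$ on $[0,1]$. On this interval $E\ge c\Sigma$, so \eqref{eq:Sigma} gives $\Sigma''\ge\lambda\bar\alpha+c\lambda\Sigma$. Therefore $\bar\alpha(\cosh\sqrt{c\lambda}-1)\le C$, which proves the upper bound.

For the lower bound, let $\lambda=c\log^2(1/\bar\alpha)$, and consider the maximal initial interval on which $\lambda B\le1/4$. There $X'\le-1/4$, so $\psi(x)\le-\theta^2/8$ and $\phi(x)\le C(1+\theta)^{-2}$. Since $-y\le x\le0$ and $ds/d\psi=\phi^2$, we get $E\le C(1+\theta)^{-4}\Sigma$. Thus
\[
\Sigma''\le3\lambda\bar\alpha+A^2(1+\theta)^{-4}\Sigma,\qquad A=C\sqrt{1+\lambda}.
\]
The function $F=(1+\theta)^2e^{A\theta/(1+\theta)}$ satisfies $F''\ge2+A^2(1+\theta)^{-4}F$, so $\Sigma\le2\lambda\bar\alpha F$. Consequently $\lambda B\le C(1+\lambda)^2\bar\alpha e^A<1/8$ when $c$ and $\bar\alpha$ are small. The interval is therefore $[0,\infty)$, and $\lambda\le\lambda_c$.
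\end{proof}

Part (c) proves, in our regime, the upward shift of the critical line with $\alpha$ that was observed numerically in \cite{source}.

\section*{Conclusion}

For a wide two-layer transformer trained on flipped labels, lasting benign overfitting has an exact threshold $N\cdot\SNR^2=C_\alpha$. Below it, benign overfitting is at most temporary, and we have determined the training loss at which it ends. We leave open the behavior exactly on the line, times beyond $\Tm$, narrow heads, and a trained output layer.

\appendix

\section{Symbols and Conventions}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Symbol&Meaning\\\hline
$\Pi$, $\widehat W$&projection onto the span of $\mu_\pm,\xi_1,\dots,\xi_N$, and $\widehat W=\Pi W\Pi$\\
$\delta_0$&$C\sqrt{\Lambda/d}$, so that $M\delta_0\le C\Lambda^{-5/2}$\\
$\iota$&$(1+\rho)\delta_0\kappa^{-1/2}$, which is $o(\kappa^{-1/2})$\\
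$\Gamma$&$N\Lambda(1+\rho^{-1})$, so that $\rho\Gamma\le M\Lambda$ and $(1+\rho)\Gamma\le2M^{3/2}\Lambda$\\
$J$&a large constant times $\log(2+\lambda_N)$, so that $J\le C\Lambda$\\
$\chi_i$&expected sign of $D_i$: $e_i$ if $\lambda>\lambda_c$, and $-1$ if $\lambda<\lambda_c$\\
$H$&the solution of $dH/d\tau=4g(H)$ with $H(0)=0$\\\hline
\end{tabular}
\end{center}

Since $H+e^H-1=4\tau$, we have
\[
\log(1+2\tau)\le H\le\min\{2\tau,\log(1+4\tau)\},\qquad (4-o(1))kg(H)\le\Delta H\le4kg(H)\asymp\frac k{1+\tau}.
\]

We often use the following \emph{barrier argument}. Suppose that a sequence cannot increase while it is above some level, apart from exceptional increments. Then it exceeds the larger of that level and its initial value by at most one step plus the sum of the exceptional increments.

\section{Basic Inequalities}

\subsection{Concentration}

We use Gaussian and chi-square tail bounds, and the following fact \cite{vershynin}. For $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix lie in $[\sqrt m-C\sqrt n,\sqrt m+C\sqrt n]$ with probability at least $1-2e^{-n}$.

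The entries of $Q^0,K^0$ have variance $\kappa/(2m)$, and those of $w^0$ have variance at most $1/(d\kappa)$. Since $N^2e^{-\Lambda}\to0$, the following events hold together with probability tending to one.
\begin{enumerate}
\item[(E1)] Each class has $(1-\alpha+o(1))N/2$ clean samples and $(\alpha+o(1))N/2$ flipped samples.
\item[(E2)] $|\ip{\xi_i}{\xi_j}-1_{i=j}|\le\delta_0$ and $|\ip{\xi_i}{\mu_r}|\le\rho\delta_0$.
\item[(E3)] $\|w^0\|\le2\kappa^{-1/2}$, $|u_r^0|,|v_i^0|\le\iota$, and $|p_i^0|,|q_i^0|\le C\kappa(1+\rho)^2\sqrt{\Lambda/m}=o(1)$.
\item[(E4)] Initially, the matrices $\Pi QQ^\top\Pi-\frac\kappa2\Pi$, $\Pi KK^\top\Pi-\frac\kappa2\Pi$ and $\widehat W$ have norm at most $C\kappa\sqrt{N/m}\le C\sqrt N$.
\item[(E5)] $\sum_j\ip{\xi_j}{\mu_r}^2\le4\rho^2N/d$, $|\sum_jy_j\ip{\xi_j}{\mu_r}|\le\rho N^{3/4}/\sqrt d$, and $|u_r^0|\le\rho N^{1/4}/\sqrt{d\kappa}$.
\end{enumerate}
For (E4), stack $\Pi Q^0$ and $\Pi K^0$ into a $(2N+4)\times m$ Gaussian matrix. We work on these events from now on.

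\subsection{The Reduced Dynamics}

Call a time $t\le\Tm$ \emph{regular} if the following hold for every sample $i$.
\begin{enumerate}
\item[(R1)] $\kappa(1+\rho^2)\sum_{n<t}\omega_i^n(\chi_iD_i^n)_-\le\Lambda$.
\item[(R2)] At all times before $t$: if $\chi_i=-1$, then $a_i\le1.6$; and if $\chi_i=1$, then $a_i\ge0.4$ and $z_i\ge-1$.
\end{enumerate}

\begin{lemma}\label{lem:main}
If $t$ is regular, the following hold along the trajectory up to time $t$.
\begin{enumerate}
\item[(a)] $L\le J/(1+\tau)$ and $\|\Delta w\|^2\le-2Nk\,\Delta L$.
\item[(b)] $\Delta u=\Delta\bar u+O(\Lambda^{-3/2}\Delta H)$ and $\Delta v_i=\Delta\nu_i+O(\Lambda^{-3/2}\Delta H)$. The one-step changes of $u,v_i,\nu_i,b_i,\beta_i,P$ are $o(1)$.
\item[(c)] If $\lambda>\lambda_c$, then $u\le3H+3\log(2+\lambda_N)+1$.
\item[(d)] $p_i=b_i+P+o(1)$ and $q_i=\beta_i+o(1)$.
\item[(e)] $(1+\rho^2)\sum_{n<t}\sum_i\omega_i|D_i|\big(\phi(p_i)+\phi(q_i)\big)\le\Lambda^{-5}$.
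\item[(f)] $\sum_{n<t}\|G\|\le C\Gamma/\kappa$, $\|\Pi Q\|,\|\Pi K\|\le2\sqrt\kappa$, and $\|\widehat W-\widehat W^0\|\le C\min(\Gamma,M\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We induct on $t$. The case $t=0$ follows from (E3) and (E4), which also give $L_0\le1$. Assume the statements up to time $t-1$, and consider the next step.

\emph{Step 1: values.} Since $g\le\ell$, we have $\sum_i\omega_i\le NkL\le CNJ\Delta H$. By \eqref{eq:update} and (E2), the errors in (b) are at most $C(1+\rho)\delta_0\sum_i\omega_i\le C\Lambda^{-3/2}\Delta H$. In particular,
\begin{equation}\label{eq:vlow}
v_i\ge-\iota-C\Lambda^{-3/2}H .
\end{equation}
All $|u|$ and $|v_i|$ are at most $V=CM^2\Lambda(1+H)$, and $V^2L\le CM^4\Lambda^3$. Each one-step change in (b) is at most $C\kappa(1+\rho)^4NkLV=o(1)$, by condition 5.

\emph{Step 2: descent.} The loss depends on $Q,K$ only through $\Pi Q,\Pi K$. Within distance one of the current iterate, the formula $z_i=2v_i+a_iD_i$ and (f) give
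\[
\|\nabla z_i\|\le A,\qquad \|\nabla^2z_i\|\le A^2,\qquad\text{where }A=C(1+\rho)^2\sqrt\kappa\,V .
\]
Condition 5 gives $NkA^2L=o(1)$. Since $\|\nabla L\|\le AL$, the step has length $o(1)$ and changes each margin by $o(1)$. As $\ell''\le g\le\ell$, the Hessian of $L$ along the step has norm at most $CA^2L$. Therefore $\Delta L\le-\frac{Nk}2\|\nabla L\|^2$. This proves the second part of (a).

\emph{Step 3: proof of (c).} Suppose that $u\ge3H+3\log(2+\lambda_N)$. By (R2) and \eqref{eq:vlow}, all clean margins in this class are at least $H+\log(2+\lambda_N)$. So $\Delta u\le(2+o(1))ke^{-H}+o(\Delta H)\le3\Delta H$. The barrier argument gives (c).

\emph{Step 4: the rate in (a).} Let
\[
w^*=7\sum_iy_i\xi_i+1_{\lambda>\lambda_c}\,\frac{\mu_+-\mu_-}{\rho^2}.
\]
Since $\lambda_c\ge1$, we have $\|w^*\|^2\le CN$. By (E2) and (R2),
\[
\ip{w^*}{y_i(a_i\mu_i+(2-a_i)\xi_i)}=7(2-a_i)+1_{\lambda>\lambda_c}e_ia_i+o(1)\ge1 .
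\]
Hence $\|\nabla_wL\|^2\ge c\bar g^2/N$, where $\bar g$ is the mean of the $g(z_i)$.

Let $\pi$ be the fraction of samples with $z_i<-1$. These have $\chi_i=-1$, so $2-a_i\ge0.4$. Testing the gradient against the sum of their vectors $y_i\xi_i$ gives $\|\nabla_wL\|^2\ge c\pi/N$. Their losses are at most
\[
\ell_*=C\big(\sqrt\tau+\log(2+\lambda_N)\big),
\]
with $C$ independent of the constant in $J$. For $\lambda>\lambda_c$ these samples are flipped, and the bound follows from (c) and \eqref{eq:vlow}. For $\lambda<\lambda_c$ it follows from \eqref{eq:vlow} and $|u|\le\iota+\rho\sum\|\Delta w\|\le\iota+2\sqrt{\lambda_N\tau}$, where we used Step 2 and Cauchy--Schwarz.

Since $\ell\le2g$ on $[-1,\infty)$, we have $L\le2\bar g+\pi\ell_*$. Thus
\[
\Delta L\le-ckL\min(L,1/\ell_*).
\]
If $1+\tau+k\le J$ or $L\le J/(2(1+\tau))$, monotonicity already gives (a) at the next time. Otherwise, for a large enough constant in $J$, the display gives $\Delta L\le-kL/(1+\tau)$. This again gives (a).

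\emph{Step 5: the attention budget.} Let
\[
\mathcal V=\sum_{n<t}\sum_i\big(|\Delta b_i|+|\Delta\beta_i|\big),\qquad \Psi=\sum_i(b_i^2+\beta_i^2)+\rho^{-2}\sum_rP_r^2 .
\]
Expanding the squares and using (b) and (d) before time $t$, we obtain
\[
\Delta\Psi\le2\sum_i\big[(|p_i|+2)|\Delta b_i|+(|q_i|+2)|\Delta\beta_i|\big].
\]
Each of $\kappa,M,H$ is at most $Ce^\Lambda$, so Step 1 gives $\kappa(1+\rho^2)\sum_{n<t}\sum_i\omega_i|D_i|\le e^{C\Lambda}$. Since $\phi(x)\le e^{-|x|}$, the terms whose score exceeds a large multiple of $\Lambda$ in absolute value contribute at most one in total. Hence $\Psi\le C\Lambda\mathcal V+1$ at time $t$. On the other hand, (R1) gives
\[
\mathcal V\le\sum_i(|b_i|+|\beta_i|)+N\Lambda\le\sqrt{2N\Psi}+N\Lambda .
\]
Together these yield
\begin{equation}\label{eq:budget}
\mathcal V\le CN\Lambda,\qquad \|b\|_2\le C\sqrt N\Lambda .
\end{equation}
The sum in (e) is at most $(1+\rho^{-2})\mathcal V/\kappa\le\Lambda^{-5}$.

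\emph{Step 6: the factorization.} By \eqref{eq:update},
\[
\overline W:=\kappa\sum_{n<t}G=\sum_j\Big(\frac{b_j\mu_j}{\rho^2}+\frac{\beta_j\xi_j}{1+\rho^2}\Big)\zeta_j^\top .
\]
The same identity for a single step, with \eqref{eq:budget}, gives $\kappa\sum\|G\|\le C\Gamma$. By (E2), the matrix with columns $\xi_j$ has norm at most $2$. So $\|\overline W\|\le C(\mathcal V+\|b\|_2/\rho)\le CM\Lambda$.

Each step multiplies $\max(\|\Pi Q\|,\|\Pi K\|)$ by at most $1+\|G\|$, so this maximum stays below $2\sqrt\kappa$. Each matrix in (E4) changes by at most $C\kappa\|G\|$ per step, so its norm stays below $C\Gamma$. Since $G=\Pi G\Pi$,
\[
\Delta\widehat W=\Pi QQ^\top G+GKK^\top\Pi+G\widehat W^\top G=\kappa G+O(\Gamma\|G\|).
\]
Thus $\|\widehat W-\widehat W^0-\overline W\|\le C\Gamma^2/\kappa=o((1+\rho)^{-2})$. This proves (f).

It remains to compute the scores of $\overline W$. By (E2), $\ip{\zeta_i}{\zeta_j}=\rho^21_{\hat y_i=\hat y_j}+1_{i=j}+O((1+\rho)\delta_0)$. Therefore
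\begin{align*}
\mu_i^\top\overline W\zeta_i&=b_i+P+O\big((1+\rho)\delta_0\mathcal V\big),\\
\xi_i^\top\overline W\zeta_i&=\beta_i+O(\delta_0\mathcal V)+O\Big(\frac{\delta_0}\rho\big[|b_i|+(\rho^2+(1+\rho)\delta_0)\mathcal V\big]\Big).
\end{align*}
By \eqref{eq:budget} and $\delta_0\le\rho$, all errors are $O(\delta_0M\Lambda)=o(1)$. With (E3), this proves (d).
\end{proof}

\subsection{Attention on a Test Input}

\begin{lemma}\label{lem:q}
With probability tending to one, $\Pp_\xi(|q|>1)\le e^{-\Lambda}/2$ for both classes and all regular times.
\end{lemma}

\begin{proof}
Write $\xi'=\Pi\xi$ and $\xi''=\xi-\xi'$. The updates leave $(I-\Pi)Q$ and $(I-\Pi)K$ unchanged, so
\begin{equation}\label{eq:q}
q=q^0+\xi'^\top(\widehat W-\widehat W^0)(\mu_r-\xi')+\xi''^\top Q^0(K-K^0)^\top(\mu_r-\xi')-\xi'^\top(Q-Q^0)K^{0\top}\xi'' .
\end{equation}
Let $\mathcal U\subset\R^m$ be the span of the rows of $\Pi Q^0$ and $\Pi K^0$. It has dimension at most $2N+4$, and it contains the rows of $Q-Q^0$ and $K-K^0$. Given the data, it is independent of $(I-\Pi)Q^0$ and $(I-\Pi)K^0$.

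Hence the following hold with probability at least $1-Ce^{-3\Lambda}$, jointly over the initialization and $\xi$:
\begin{itemize}
\item $\|\xi\|\le2$ and $\|\xi'\|^2\le C(N+\Lambda)/d$;
\item $|q^0|\le C\kappa(1+\rho)\sqrt{\Lambda/m}=o(1)$;
\item the projections of $Q^{0\top}\xi''$ and $K^{0\top}\xi''$ onto $\mathcal U$ have norm at most $C\sqrt{\kappa(N+\Lambda)/m}$.
\end{itemize}
These events do not involve $t$. By Markov's inequality, with probability tending to one, they fail with probability at most $e^{-2\Lambda}$ over $\xi$ alone.

Lemma~\ref{lem:main}(f) gives $\|Q-Q^0\|,\|K-K^0\|\le C\Gamma/\sqrt\kappa$. So, on these events, the last two terms of \eqref{eq:q} are $O((1+\rho)\Gamma\sqrt{(N+\Lambda)/m})=o(1)$. The term quadratic in $\xi'$ is $O(M\Lambda(N+\Lambda)/d)=o(1)$. The remaining term $\xi'^\top(\widehat W-\widehat W^0)\mu_r$ is a centered Gaussian, with standard deviation at most $C\rho\Gamma/\sqrt d\le C\Lambda^{-2}$.
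\end{proof}

\subsection{The Initialization Stage}

\begin{lemma}\label{lem:init}
Let $\lambda<\infty$, and put $\theta=\sqrt\kappa\,\tau/2$. Fix $\theta_1>0$, and let $T_1$ be the first time with $\theta\ge\theta_1$. Then $T_1$ is regular, and the sum in \textup{(R1)} is $O(1)$. Up to time $T_1$, we have $b_i,P,p_i,z_i=o(1)$ and
\[
(\sqrt\kappa D_i,q_i)=\begin{cases}(X,x)(\theta)+o(1)&\text{if $i$ is clean},\\-(Y,y)(\theta)+o(1)&\text{if $i$ is flipped}.\end{cases}
\]
Moreover, $\nu_i\ge H/10$ and $\Delta\bar u\ge c\lambda_Nk$ on this interval.
\end{lemma}

\begin{proof}
Up to $T_1$, all values $u,v_i$ are $O(\kappa^{-1/2})$, by \eqref{eq:update}, (E2) and (E3). So $\omega_i=(\frac12+o(1))k$, the sum in (R1) is $O(1)$, and $b_i,P=O(\rho^2)=o(1)$. Inductively, Lemma~\ref{lem:main}(d) gives $p_i=o(1)$, which implies (R2). Lemma~\ref{lem:main} now yields
\begin{align*}
\Delta(\sqrt\kappa u_r)&=\Delta\theta\Big[\rho^2\sum_{j\in I_r}e_j\big(\tfrac12+s(\beta_j)\big)+o(1)\Big],\\
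\Delta(\sqrt\kappa v_i)&=\Delta\theta\big[\tfrac32-s(\beta_i)+o(1)\big],\qquad
\Delta\beta_i=\Delta\theta\big[\sqrt\kappa D_i\,\phi(\beta_i)+o(1)\big],
\end{align*}
with initial values $o(1)$. On bounded sets, the right sides are Lipschitz in the maximum norm, uniformly in $N$. By (E1), the claimed limits, together with $\sqrt\kappa u=\lambda\int B$, satisfy the same recursion up to $o(\Delta\theta)$ per step. The discrete Gronwall inequality gives the convergence.

Finally, $2-a_i\ge\frac12-o(1)$ gives $\nu_i\ge H/10$. Also $\Delta\bar u=\frac12\lambda_Nk(B+o(1))$, and Proposition~\ref{prop:crit}(a) bounds $B$ from below.
\end{proof}

After this $T_1$, we have $\iota=o(H)$. Hence, at regular times,
\begin{equation}\label{eq:values}
u=\bar u+o(H),\qquad v_i=\nu_i+o(H).
\end{equation}

\section{Upper Bound for Benign Overfitting}

Let $\lambda>\lambda_c$. Throughout this appendix, $i$ denotes a clean sample and $j$ a flipped sample of the same class. We will prove that
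\begin{equation}\label{eq:goal}
\Tm\text{ is regular},\qquad\text{and}\qquad u\ge\frac{c(\kappa^{-1/2}+H)}{\log\Lambda}\quad\text{on }[T_1,\Tm].
\end{equation}

\subsection{Signal Learning When $\lambda$ Is Finite}

Proposition~\ref{prop:crit}(c) gives $\gamma:=\lambda(1-\alpha)-1>0$. Choose constants in the following order.
\begin{itemize}
\item Take $\delta\le0.01$ sufficiently small in terms of $\gamma$ and $\lambda$.
\item Take $\theta_1$ with $X(\theta_1)>0$ and $s(x(\theta_1)),s(y(\theta_1))\ge1-\delta/2$. This defines $T_1$.
\item Take $\tau_0>0$ so that every sample has $|g(z)-\frac12|\le\delta$ when $\tau\le\tau_0$. This is possible because all values are $O(\iota+\tau)$.
\item Take $c_0>0$ with $c_0\le\gamma/8$, $c_0\tau_0\le\delta/4$, and $D_i\ge2c_0\tau$ at time $T_1$.
\end{itemize}
We show by induction, for a large constant $C_1$, that every $t\in[T_1,\Tm]$ is regular and satisfies
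\begin{equation}\label{eq:S}
D_i\ge c_0\min(\tau,\tau_0),\qquad p_j\le C_1 .
\end{equation}
This holds at $T_1$ by Lemma~\ref{lem:init}. Assume it on $[T_1,t)$.

\emph{Step 1: regularity.} On this interval, clean margins are at most $2u$. Each class has at least $N/5$ clean samples, so $\ell(2u)\le5J/(1+\tau)$. Also $u\ge c_0\min(\tau,\tau_0)-o(H)$ by \eqref{eq:values}. Since $J$ is bounded, these give
\begin{equation}\label{eq:ulow}
u\ge\max(cH,H/2-C),\qquad D_j\le-(1-o(1))u .
\end{equation}
So $b_i,\beta_i$ increase, $b_j,\beta_j$ decrease, and nothing is added to the sum in (R1). By Lemma~\ref{lem:main}(d),
\begin{equation}\label{eq:order}
s(q_i)\ge1-\delta,\qquad s(q_j)\le\delta,\qquad p_j-o(1)\le P\le p_i+o(1).
\end{equation}
Clean margins are nonnegative by \eqref{eq:values} and \eqref{eq:ulow}. Thus $t$ is regular.

By \eqref{eq:S} and \eqref{eq:order}, $a_j\le Ce^{C_1}(\phi(p_j)+\phi(q_j))$. Also $|D_j|\ge c$ when $\tau\ge\tau_0$. So Lemma~\ref{lem:main}(e) gives
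\begin{equation}\label{eq:frozen}
\sum_{n<t,\ \tau_n\ge\tau_0}\ \sum_j\omega_ja_j=o(1).
\end{equation}
This is the only use of $C_1$. The constants below do not depend on it.

\emph{Step 2: upper bounds on the noise values.} If $v_i\ge H/2+1$, then $z_i\ge2v_i\ge H+2$, and so $\Delta v_i\le\Delta H/2$. Hence $v_i\le H/2+2$.

If $a_j\le0.1$ and $\nu_j\ge H+C$, then Lemma~\ref{lem:main}(c) gives $z_j\ge1.9v_j-0.1u\ge H$, and so $\Delta\nu_j\le\Delta H$. By \eqref{eq:frozen}, the steps with $a_j>0.1$ add at most $2\tau_0+o(1)$ to $\nu_j$. Hence $\nu_j\le H+C$.

\emph{Step 3: the bound on $p_j$.} Consider a step with $p_j\ge3$. By \eqref{eq:order}, $a_j\ge0.95$ and $a_i\ge1.9$. Step 2 and \eqref{eq:ulow} give
\[
z_j\le1.05v_j-0.95u\le0.6H+C,\qquad z_i\ge1.9u-o(H)\ge0.9H-C .
\]
So $\omega_i\le C\omega_j$. We also have $D_i\le2|D_j|$. Finally, $p_i\ge p_j-b_j-o(1)$ gives $\phi(p_i)\le Ce^{b_j}\phi(p_j)$. Therefore
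\[
\Delta(b_j+P)\le\rho^2\sum_i\Delta b_i\le Ce^{b_j}|\Delta b_j| .
\]
The sequence $b_j$ decreases from $o(1)$ in steps of size $o(1)$, so the right side has sum at most $C$. The barrier argument gives $p_j\le C$ at time $t$. Take $C_1$ larger than this constant.

\emph{Step 4: the bound on $D_i$.} For $\tau\le\tau_0$, \eqref{eq:order} gives
\[
\Delta D_i\ge\frac k2\Big[\lambda\big((1-\alpha)(1+s(P))-\alpha s(P)\big)-(1-s(P))-C\delta\Big]\ge\frac k2(\gamma-C\delta)\ge2c_0k .
\]
Here $C$ depends only on $\lambda$. So $D_i\ge2c_0\tau$ up to the first time with $\tau>\tau_0$.

Now consider a later step with $D_i\le\delta$. By Step 2, $u\le H/2+3$, so $\Delta H\le Ckg(2u)$. All clean margins in the class are at most $2u$, whereas $z_i\ge2u-2\delta$. Hence
\[
\Delta D_i\ge kg(2u)\big[\lambda(1-\alpha)(1-\delta)-(1+\delta)e^{2\delta}-o(1)\big]-\rho^2\sum_j\omega_ja_j .
\]
The bracket is positive, and the last term has sum $o(1)$ by \eqref{eq:frozen}. The barrier argument gives $D_i\ge2c_0\tau_0-o(1)$.

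This closes the induction. Since $H\ge c\kappa^{-1/2}$ after $T_1$, \eqref{eq:ulow} implies \eqref{eq:goal}.

\subsection{Signal Learning When $\lambda=\infty$}

The constants in the previous argument grow with $\lambda$. Here we use the decrease of the loss instead. Note that $J\to\infty$.

Fix $\delta\in(0,1)$ with $(1-\alpha)g(\delta)>\alpha g(-\delta)$. We will maintain by induction that the sum in (R1) is $o(1)$. Lemma~\ref{lem:main}(d) then gives
\begin{equation}\label{eq:order2}
q_j-o(1)\le0\le q_i+o(1),\qquad p_j-o(1)\le P\le p_i+o(1).
\end{equation}
So $a_j-o(1)\le\frac12+s(P)\le a_i+o(1)$, which implies the attention bounds in (R2). With (E1) and (E2), it also gives
\begin{equation}\label{eq:push}
\Delta u\ge c\lambda_Nk\quad\text{whenever all }z_i\le\delta\text{ and all }z_j\ge-\delta\text{ in the class}.
\end{equation}

\emph{Step 1: up to the first time with $\tau\ge\lambda_N^{-1/2}$.} Every noise value has absolute value at most $\iota+3\tau=o(1)$. So \eqref{eq:push} applies whenever $|u|\le\delta/2$, and inductively
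\[
u\ge\min(c\lambda_N\tau-\iota,\ \delta/3).
\]
Thus $D_i$ and $-D_j$ are at least $-2\iota$, and are nonnegative once $\tau\ge C\iota/\lambda_N$. The sum in (R1) is at most
\[
C\kappa(1+\rho^2)\,\iota\,(\iota/\lambda_N+k)=o(1),
\]
because $1+\rho^2\le\lambda_N$. Clean margins are at least $-o(1)$, so these times are regular.

Let $T_1$ be the first time with $\tau\ge(\lambda_N\sqrt\kappa)^{-1}$. All margins are $o(1)$ up to $T_1$. After $T_1$, the lower bound in \eqref{eq:goal} holds on this interval.

\emph{Step 2: the later induction.} We show that all later times are regular and satisfy
\begin{equation}\label{eq:large}
u\ge\delta/3,\qquad e^{v_i}\le1+\sqrt{1+\tau}/J .
\end{equation}
At the end of Step 1 this holds, with $e^{v_i}\le1+o(1/J)$. Assume it before time $t$.

Some clean sample in the class has loss at most $5J/(1+\tau)$, and its margin is at most $2\max(u,v_i)$. Therefore
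\[
c\sqrt{(1+\tau)/J}\le e^u+\sqrt{1+\tau}/J,\qquad\text{and so}\qquad e^u\ge c\sqrt{(1+\tau)/J}.
\]
This has two consequences. First, $e^{-D_i}\le e^{-\delta/3}+o(1)$, so $D_i\ge\delta/4$. Second, $H\le Cu\log\Lambda$, so by \eqref{eq:vlow} every noise value is at least $-o(u)$. In particular, $D_j\le-\delta/4$ and $z_i\ge0$. Nothing is added to the sum in (R1), and $t$ is regular.

If $u\le\delta/2$, then \eqref{eq:push} applies. So $u\ge\delta/3$ persists at time $t$.

\emph{Step 3: the steps with $P<0$.} On these steps, \eqref{eq:order2} gives $a_j\le C(\phi(p_j)+\phi(q_j))$. By Lemma~\ref{lem:main}(e), flipped samples contribute $o(1)$ in total to $\Delta\bar u$ on them. Clean samples contribute at least $c\lambda_Nke^{-2u}$ per step.

Consider a block of steps on which $2^l\le1+\tau<2^{l+1}$. It has at most $2^{l+1}/k$ steps, and $\sum\Delta H\le C$ on it. Lemma~\ref{lem:main}(a) and Cauchy--Schwarz give
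\[
\sum|\Delta u|\le\rho\sum\|\Delta w\|\le\rho\big(2^{l+1}k^{-1}\cdot2NkJ2^{-l}\big)^{1/2}\le C\sqrt{\lambda_NJ}.
\]
Hence $\sum ke^{-2u}1_{P<0}\le C\sqrt{J/\lambda_N}$ on each block. Applying Cauchy--Schwarz again and summing over blocks, we get
\begin{equation}\label{eq:neg}
\sum ke^{-u}1_{P<0}\le C(J/\lambda_N)^{1/4}\sqrt{1+\tau_t}=o\big(\sqrt{1+\tau_t}/J\big).
\end{equation}
The sum runs over the steps from the end of Step 1 to time $t$.

\emph{Step 4: the bound on $v_i$.} Call a step exceptional if $P\ge0$ or $s(-q_i)D_i\ge1$. In both cases, \eqref{eq:order2} and $D_i\ge\delta/4$ give
\[
\Delta\nu_i\le C\omega_iD_i\big(\phi(p_i)+\phi(q_i)\big).
\]
By Lemma~\ref{lem:main}(e), the exceptional steps add $O(\Lambda^{-5})$ to $\nu_i$.

On every other step, $P<0$ and $z_i\ge u+v_i-s(-q_i)D_i\ge u+v_i-1$. So $e^{v_i}\Delta\nu_i\le Cke^{-u}$ there. Using Lemma~\ref{lem:main}(b) and $e^{v_i}\le2\sqrt{1+\tau}$, we find that at time $t$,
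\[
e^{v_i}\le1+o(1/J)+C\sum ke^{-u}1_{P<0}+C\big(\Lambda^{-5}+\Lambda^{-3/2}\big)\sqrt{1+\tau_t}.
\]
By \eqref{eq:neg} and $J\le C\Lambda$, this is $1+o(\sqrt{1+\tau_t}/J)$. The induction closes, and the bounds of Step 2 give \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:benign}}

In both cases, $\tau_{T_1}\asymp((1+\lambda_N)\sqrt\kappa)^{-1}$ and all margins are $o(1)$ up to $T_1$. This is Phase 1. Phase 3 is Lemma~\ref{lem:main}(a).

By \eqref{eq:update} and $\sum\omega_i\le CNJ\Delta H$,
\[
\|w\|\le2\kappa^{-1/2}+C(1+\rho)NJH\le CM\Lambda(\kappa^{-1/2}+H).
\]
With \eqref{eq:goal} and $\sqrt d\ge M\Lambda^3$, this gives $R_r\ge c\Lambda^2/\log\Lambda$. Lemmas~\ref{lem:test} and~\ref{lem:q} now give Phase 2. \qed

\section{Test Error for Harmful Overfitting}

Let $\lambda<\lambda_c$, so that $\rho\to0$ and $\lambda(1-2\alpha)\le1$. In this appendix, $i$ and $j$ range over all samples. Put
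\[
\nu_*=\frac1{\rho\sqrt\kappa}=o(1),\qquad \vartheta=\frac\tau{2\nu_*}=\rho\,\theta .
\]

\subsection{The Second Time Scale}

Once the noise queries attend to noise, the limit in time $\vartheta$ will be the following system, started from zero:
\begin{equation}\label{eq:ode2}
\begin{gathered}
U'=\lambda\big[(1-\alpha)s(p_\cl)-\alpha s(p_\fl)\big],\qquad V_\cl'=2-s(p_\cl),\qquad V_\fl'=2-s(p_\fl),\\
b_\cl'=(U-V_\cl)\phi(p_\cl),\qquad b_\fl'=-(U+V_\fl)\phi(p_\fl),\\
p_\bullet=b_\bullet+\lambda\big[(1-\alpha)b_\cl+\alpha b_\fl\big]\qquad\text{for }\bullet\in\{\cl,\fl\}.
\end{gathered}
\end{equation}

\begin{lemma}[No recovery]\label{lem:second}
The scores $p_\cl,p_\fl$ are nonincreasing, $p_\fl\le p_\cl\le0$, and $0\le U'\le0.9$.
\end{lemma}

\begin{proof}
By continuity, assume $\lambda>0$. Consider the maximal initial interval on which $0<U'<1$. It is nonempty because $U'(0)=\lambda(1-2\alpha)/2$. On it, $0\le U\le\min(V_\cl,V_\fl)$, so $b_\bullet$ and $p_\bullet$ are nonincreasing.

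Let $E=b_\cl-b_\fl=p_\cl-p_\fl$ and $F=V_\fl-V_\cl$. Then
\[
E'=(2U+F)\phi(p_\fl)+(U-V_\cl)\big(\phi(p_\cl)-\phi(p_\fl)\big),\qquad F'=s(p_\cl)-s(p_\fl).
\]
Write both differences as $E$ times a divided difference. This gives a linear system for $(E,F)$, with nonnegative off-diagonal coefficients and nonnegative forcing. Hence $E\ge0$.

Now $|p_\cl|=(1+\lambda)|b_\cl|+\lambda\alpha E\ge\lambda\alpha E$, and $\phi$ increases on the negative axis. Therefore
\[
0<U'=\lambda(1-2\alpha)s(p_\cl)+\lambda\alpha\big(s(p_\cl)-s(p_\fl)\big)\le\tfrac12+|p_\cl|\phi(p_\cl)\le\tfrac12+\tfrac1e<0.9 .
\]
So the interval is $[0,\infty)$.
\end{proof}

\subsection{Noise Learning}

Choose constants in the following order.
\begin{itemize}
\item Take $\delta>0$ with $(1+\lambda)\delta\le0.05$ and $\delta\le(1-2\alpha)s(p_\cl(1))/2$.
\item Take $\theta_1$ with $X(\theta_1)<0$ and $s(x(\theta_1)),s(-y(\theta_1))\le\delta/2$. This defines $T_1$.
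\item Take $c_0\in(0,1/8]$ such that $D_i\le-c_0\nu_i$ at $T_1$, for all $i$.
\item Take $\vartheta_1\ge1$ sufficiently large. The constants in Step 1 below do not depend on it.
\end{itemize}
We show by induction that every $t\in[T_1,\Tm]$ is regular and satisfies
\begin{equation}\label{eq:N}
D_i\le-c_0\nu_i\qquad\text{for all }i .
\end{equation}
Assume this on $[T_1,t)$.

\emph{Step 1: attention leaves the signal.} All of $b_i,\beta_i,P$ decrease on this interval. So $p_i\le o(1)$ and $s(q_i)\le\delta$. In particular $a_i\le1$, and $t$ is regular.

If $\nu_i\le H/3$, then $z_i\le2v_i\le H$, and so $\Delta\nu_i\ge kg(H)\ge\Delta H/4$. Hence the bound $\nu_i\ge H/10$ from Lemma~\ref{lem:init} persists up to time $t$.

Since $\Delta P\le0$ and $\phi(p)\ge ce^p$ for $p\le1$, \eqref{eq:N} gives
\[
\Delta e^{-(b_i+P)}\ge e^{-(b_i+P)}|\Delta b_i|\ge c\kappa\rho^2\nu_i\Delta\nu_i,\qquad \Delta e^{-\beta_i}\ge c\kappa\nu_i\Delta\nu_i .
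\]
We sum from $T_1$, where $\kappa\nu_i^2=O(1)$, and obtain
\begin{equation}\label{eq:decay}
s(q_i)\le\frac C{1+\kappa\nu_i^2},\qquad a_i\le\frac C{1+(\nu_i/\nu_*)^2}.
\end{equation}
Now $\omega_i\le\Delta\nu_i=o(\nu_*)$. Comparing with an integral in $\nu_i$, for any $n_0\in[T_1,t]$ we get
\begin{equation}\label{eq:tail}
\sum_{n_0\le n<t}|\Delta\bar u|\le\rho^2\sum_i\sum_{n_0\le n<t}a_i\Delta\nu_i\le\frac{C\lambda_N\nu_*}{1+H(\tau_{n_0})/\nu_*}.
\end{equation}

\emph{Step 2: the window $\vartheta\le\vartheta_1$.} Here all values are $O(\nu_*)$, so $\omega_i=(\frac12+o(1))k$. Lemma~\ref{lem:main} gives
\begin{align*}
\Delta(u_r/\nu_*)&=\Delta\vartheta\Big[\rho^2\sum_{j\in I_r}e_j\big(s(b_j+P)+s(q_j)\big)+o(1)\Big],\\
\Delta(v_i/\nu_*)&=\Delta\vartheta\big[2-s(b_i+P)-s(q_i)+o(1)\big],\\
\Delta b_i&=\Delta\vartheta\big[(D_i/\nu_*)\,\phi(b_i+P)+o(1)\big].
\end{align*}
At $T_1$, these variables and $\vartheta$ are $o(1)$. By \eqref{eq:decay}, $\max_is(q_i)\le C/(1+\theta^2)$, so $\sum\Delta\vartheta\max_is(q_i)=O(\rho)$. As in Lemma~\ref{lem:init}, Gronwall's inequality shows that the variables are within $o(1)$ of the solution of \eqref{eq:ode2}.

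Substituting this into the increments and using Lemma~\ref{lem:second}, we get
\[
\Delta D_i\le\tfrac k2\big[0.9-1.5+(1+\lambda)\delta+o(1)\big]\le-k/4 .
\]
Since $\Delta\nu_i\le2k$ and $c_0\le1/8$, \eqref{eq:N} persists on this window.

\emph{Step 3: the times with $\vartheta>\vartheta_1$.} Here $H\ge\vartheta_1\nu_*$. By \eqref{eq:tail} with $n_0=T_1$, we have $|\bar u|\le C\nu_*$. So \eqref{eq:values} gives
\[
D_i\le-\nu_i+CH/\vartheta_1+o(H)\le-\nu_i/2
\]
when $\vartheta_1$ is large. This closes the induction.

\subsection{Sizes of the Learned Signal and Noise}

\begin{lemma}\label{lem:sizes}
On $[T_1,\Tm]$,
\[
\bar u\asymp\lambda_N\min(H,\nu_*),\qquad \nu_i\asymp H,\qquad \|w\|\asymp\sqrt NH .
\]
Moreover, $\nu_i=(\frac12+o(1))H$ whenever $H\ge\Lambda\nu_*$.
\end{lemma}

\begin{proof}
\emph{The signal.} Note that $\min(\tau,\nu_*)\asymp\min(H,\nu_*)$. The upper bound on $\bar u$ follows from $|\Delta\bar u|\le C\lambda_Nk$ and \eqref{eq:tail}.

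For the lower bound, Lemma~\ref{lem:init} gives $\Delta\bar u\ge c\lambda_Nk$ before $T_1$. On the window of Step 2, Lemma~\ref{lem:second} gives
\[
\Delta\bar u\ge\tfrac12\lambda_Nk\big[(1-2\alpha)s(p_\cl(\vartheta))-\max_js(q_j)-o(1)\big].
\]
For $\vartheta\le1$, the bracket is at least $c$ by the choice of $\delta$, with $c$ independent of $\vartheta_1$. For $1\le\vartheta\le\vartheta_1$, it is positive because $s(q_j)=o(1)$. By \eqref{eq:tail}, all later steps change $\bar u$ by at most $C\lambda_N\nu_*/\vartheta_1$ in total. Taking $\vartheta_1$ large proves the lower bound.

\emph{The noise.} Fix $\delta'\in(0,1)$. Since $|D_i|\le C\nu_i$, \eqref{eq:values} and \eqref{eq:decay} give a constant $C(\delta')$ such that
\[
a_i\le\delta'\quad\text{and}\quad|z_i-2\nu_i|\le\delta'\nu_i\qquad\text{whenever }H\ge C(\delta')\nu_* .
\]
At such times, if $\nu_i\ge(1+\delta')H/2$, then $z_i\ge H$ and $\Delta\nu_i\le(1+\delta')\Delta H/2$. If instead $\nu_i\le(1-\delta')H/2$, then $z_i\le H$ and $\Delta\nu_i\ge(1-\delta')\Delta H/2$. At earlier times, $\nu_i\le2\tau\le2H$. The barrier argument gives
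\[
|\nu_i-H/2|\le\delta'H+C'(\delta')\min(H,\nu_*).
\]
Together with $\nu_i\ge H/10$, this proves both statements about $\nu_i$.

\emph{The norm.} We have
\[
w=w^0+\sum_r\frac{r\bar u_r\mu_r}{\rho^2}+\sum_iy_i\nu_i\xi_i .
\]
Each of the three terms has norm $O(\sqrt NH)$. Conversely, $\ip w{\sum_iy_i\xi_i}=\sum_iv_i\ge cNH$, while $\|\sum_iy_i\xi_i\|\le2\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:harmful}}

Phase 1 follows from Lemma~\ref{lem:init}, and the loss bound from Lemma~\ref{lem:main}(a). Lemma~\ref{lem:sizes} gives
\[
\frac{\sqrt d\,\bar u_r}{\|w\|}\asymp\lambda_N\sqrt{\frac dN}\,\min\Big(1,\frac{\nu_*}H\Big)\asymp Z_t .
\]
It remains to control the overlap between the noise and the signal, namely
\[
u_r-\bar u_r=u_r^0+r\sum_jy_j\nu_j\ip{\xi_j}{\mu_r}.
\]
Split $\nu_j=H/2+(\nu_j-H/2)$. Using (E5), $\rho\le CN^{-1/2}$ and $H\ge c\kappa^{-1/2}$, we get
\[
\frac{\sqrt d\,|u_r-\bar u_r|}{\|w\|}\le o(1)+C\sqrt{\lambda_N}\,\max_j\Big|\frac{\nu_j}H-\frac12\Big| .
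\]
The last term is always $O(1)$. It is $o(1)$ if $H\ge\Lambda\nu_*$ or $\lambda_N\le1/\Lambda$. In the remaining case, $Z_t\ge c\Lambda^{-2}\sqrt{d/N}\to\infty$. So it is $o(1+Z_t)$ in every case, and
\[
cZ_t-o(1)\le R_r\le CZ_t+o(1).
\]
Lemmas~\ref{lem:test} and~\ref{lem:q} now give Phase 2. Finally, $Z_{\Tm}\le C\sqrt{d/\kappa}\,e^{-\Lambda}\to0$, which is Phase 3. \qed

\subsection{Proof of Corollary~\ref{cor}}

The stopping time is after $T_1$, since $L_t=\log2+o(1)$ until then. By Lemma~\ref{lem:main}(a), it satisfies $\tau\le J/\epsilon$, so it is before $\Tm$. Above the critical line, Theorem~\ref{thm:benign} applies directly.

Below the line, $J$ is bounded, so $H\le C\log(1/\epsilon)$ at the stopping time. Also $z_i\le2v_i\le CH$ for all $i$, so $\epsilon\ge\ell(CH)$ and $H\ge c\log(1/\epsilon)$. Since $\nu_*=o(1)$, the second term of $Z_t$ is the smaller one. Hence
\[
Z_t^2\asymp\frac{N\|\mu\|^2}{\kappa\,\sigma_p^2\log^2(1/\epsilon)}
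\]
in the original units. The two-sided bound of Theorem~\ref{thm:harmful} gives both equivalences. \qed

\end{document}
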